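# Optimal Convergence Exponents for Variational Inequality and Equilibrium Problems on the Unit Ball of an Infinite-Dimensional Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone variational inequalities, equilibrium problems and convex minimization are studied on the unit ball of an arbitrary infinite-dimensional Banach space. Let $q\in[2,\infty]$ be the infimum of the power types of its uniformly convex renormings. The least worst-case dual gap after $n$ rounds of local evaluations is shown to be $n^{-2/q+o(1)}$ for Lipschitz monotone variational inequalities and $n^{-1/q+o(1)}$ for bounded monotone equilibrium problems. For convex functions with a $\nu$-Hölder derivative, the least worst-case error in value is $n^{-\nu-(1+\nu)/q+o(1)}$. The lower bounds have absolute constants and cover randomized and parallel methods. In particular, an extragradient algorithm attains the optimal exponent, up to an arbitrarily small loss, whenever the space is superreflexive.

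*2020 Mathematics Subject Classification.* Primary 47J20; Secondary 46B07, 90C60.

*Keywords.* equilibrium problem; variational inequality; extragradient algorithm; oracle complexity; superreflexive space.

## 1. Introduction

Equilibrium problems in the sense of Blum and Oettli [2] include monotone variational inequalities and convex minimization. Guo and Sun [7] combined Korpelevich's extragradient step [10] with exact resolvents of generalized mixed equilibrium problems and proved weak convergence in a Hilbert space. The extragradient step frees them from inverse-strong monotonicity, and the resolvents let them assume only the conditions (A1)–(A4) recalled below. This raises two questions. Can any algorithm beat the extragradient step, at least for inverse-strongly monotone mappings? What does it cost to solve an equilibrium problem under (A1)–(A4) without a resolvent? These conditions do not involve the inner product, so the natural norm is the one whose unit ball is the feasible set. Thus arbitrary Banach geometries arise even for problems posed in a Hilbert space.

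Upper bounds come from uniformly convex regularizers; see [1, 13–16]. Matching lower bounds are known for convex minimization in $\ell_r$ and related spaces [5, 8, 15], and for variational inequalities in Euclidean spaces [17]. Srebro, Sridharan and Tewari [21] showed that such regularizers are nearly optimal in every geometry for *online* learning, where the adversary need not be consistent with one convex function or one monotone mapping. For a single convex function, the general lower bounds of Sridharan [22] depend on Rademacher averages, whereas the upper bounds depend on martingales. The two agree under additional hypotheses, such as the UMD property. In general they are far apart, since there are nonreflexive spaces of nontrivial type and cotype 2 [19]. Recently, Bullins, Guzmán, Martínez-Rubio and Molina [3] used a sequential game to study the case in which the feasible set and the Lipschitz condition refer to different norms. That case is not treated here.

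We determine the optimal exponents on the unit ball of every infinite-dimensional Banach space. To our knowledge, this is new already for Lipschitz convex minimization. The proof has two new ingredients. The first is a rescaling argument, in the spirit of the Maurey–Pisier theorem [12], which turns the trees of online learning into functionals that vanish on all earlier queries. The second is an inverse-strongly monotone mapping that reveals one of $T$ functionals per round, while its smoothing costs only a power of $\log T$. The usual smoothing of a convex function costs a factor of at least $T$. Our results concern a single problem rather than common solutions, and they count evaluations rather than arithmetic operations.

Section 2 contains the definitions and auxiliary lemmas. In Section 3 we prove the lower bounds, then the matching upper bounds, and derive three corollaries.

## 2. Preliminaries

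Throughout, $X$ is a real infinite-dimensional Banach space, and $C$ and $C^*$ are the closed unit balls of $X$ and $X^*$. We write $\langle g,x\rangle=g(x)$ and $1/\infty=0$.

The equilibrium problem for $G:C\times C\to\mathbb R$ asks for $p\in C$ with $G(p,y)\ge0$ for all $y\in C$. We assume:

(A1) $G(x,x)=0$ for $x\in C$;

(A2) $G(x,y)+G(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$ for $x,y,z\in C$;

(A4) each section $G(x,\cdot)$ is convex and weakly lower semicontinuous.

The generalized mixed equilibrium problem of [7] is the case
$$G(x,y)=F(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x),$$
where $F$ satisfies (A1)–(A4), $B$ is continuous and monotone, and $\varphi$ is convex and lower semicontinuous. The variational inequality for $A:C\to X^*$ is the case $G(x,y)=\langle Ax,y-x\rangle$. The mapping $A$ is inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge a\|Ax-Ay\|^2$ for some $a>0$ and all $x,y$. The dual gap
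$$\operatorname{gap}(x)=\sup_{y\in C}G(y,x)$$
is nonnegative and vanishes exactly at the solutions.

We consider three classes of problems.

- $\mathcal E$ consists of the bifunctions satisfying (A1)–(A4) and $|G|\le1$. The error is the gap.
- $\mathcal V_\nu$, for $0<\nu\le1$, consists of the monotone mappings $A:C\to X^*$ with $\|Ax-Ay\|\le\|x-y\|^\nu$. The error is the gap.
- $\mathcal M_\nu$, for $0<\nu\le1$, consists of the differentiable convex functions $f$ on $X$ with $\|f'(x)-f'(y)\|\le\|x-y\|^\nu$. The class $\mathcal M_0$ consists of the convex 1-Lipschitz functions. The error is $f(x)-\inf_Cf$.

The *answer* at $x\in C$ is the germ at $x$ of $x'\mapsto G(x',\cdot)$, of $A$, or of $f$, respectively. In particular, it contains the whole section $G(x,\cdot)$, the value $Ax$, or all subgradients of $f$ at $x$.

An *$n$-round method of width $W$* asks for the answers at $W$ points of $C$ in each of $n$ rounds, and then outputs a point of $C$. Its choices are arbitrary functions of the earlier answers and of a random seed. We require only that, for each fixed problem, the chosen points are strongly measurable random vectors. For a class $\mathcal P$, let $e_n(\mathcal P)$ be the infimum, over all $n$-round methods of all finite widths, of the worst expected error on $\mathcal P$.

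Let $q(X)\in[2,\infty]$ be the infimum of those $s\ge2$ for which there are $\kappa>0$ and an equivalent norm $|\cdot|\le\|\cdot\|$ with
$$|x|^s+|y|^s-2\Big|\frac{x+y}2\Big|^s\ge\kappa\|x-y\|^s,\qquad x,y\in X.\tag{2.1}$$
For example, $q(L^r)=\max\{2,r\}$ for $1<r<\infty$.

A *tree of depth $N$* is a family $(h_\omega)\subset C^*$ indexed by the sign sequences $\omega$ of length less than $N$. For $\varepsilon\in\{\pm1\}^N$, let $\varepsilon|k$ denote its first $k$ terms. The tree is *$\delta$-shattered* if there are numbers $t_\omega$ and points $x_\varepsilon\in C$ such that
$$\varepsilon_k\big(h_{\varepsilon|k-1}(x_\varepsilon)-t_{\varepsilon|k-1}\big)\ge\delta/2,\qquad \varepsilon\in\{\pm1\}^N,\ 1\le k\le N.\tag{2.2}$$
Let $\operatorname{fat}(\delta)$ be the supremum of the depths of such trees. Put
$$\mathfrak R_n=\sup\frac1n\,\mathbb E\Big\|\sum_{k=1}^n\varepsilon_kh_{\varepsilon|k-1}\Big\|,$$
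where the signs are independent and uniform and the supremum is over trees of depth $n$.

**Lemma 2.1** ([18]; for this form of (b), see [21]).

(a) *$q(X)<\infty$ if and only if $X$ is superreflexive. In that case $X$ is reflexive and $\sup_{x_i\in C}\mathbb E\|\sum_{i=1}^d\varepsilon_ix_i\|=o(d)$.*

(b) *If $r\ge2$ and $\mathfrak R_n=O(n^{-1/r})$, then $q(X)\le r$.*

**Lemma 2.2** ([9]). *If $X$ is not superreflexive, then for every $N$ there are $x_1,\dots,x_N\in C$ and $h_1,\dots,h_N\in C^*$ with $h_i(x_j)=1/2$ for $i\le j$ and $h_i(x_j)=0$ for $i>j$.*

**Lemma 2.3** ([20]). *For $0<a<1$,*
$$\mathfrak R_n\le4a+\frac{12}{\sqrt n}\int_a^1\sqrt{\operatorname{fat}(\delta)\log(2en/\delta)}\,d\delta.$$

**Lemma 2.4.** *If $\operatorname{fat}(\delta)\le K\delta^{-r}$ for all $0<\delta\le1$, then $q(X)\le r$.*

*Proof.* By Dvoretzky's theorem (see [11]), for each $N$ there are vectors $v_1,\dots,v_N$ with $\frac12\|a\|_2\le\|\sum a_iv_i\|\le\|a\|_2$. Take $x_\varepsilon=N^{-1/2}\sum\varepsilon_iv_i$ and Hahn–Banach extensions of half the coordinate functionals. This shows $\operatorname{fat}(N^{-1/2})\ge N$, so $r\ge2$. Lemma 2.3 with $a=n^{-1/r}$ gives $\mathfrak R_n=O(n^{-1/r'})$ for every $r'>r$. Now apply Lemma 2.1(b). ∎

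The last lemma is a version of the estimate behind Nesterov's dual extrapolation method [16]. We use the convention $0^0=1$.

**Lemma 2.5.** *Assume (2.1). Let $0\le\nu\le1$, $L>0$, $\beta=L\kappa^{-1}n^{1-(1+\nu)/s}$ and $K=1+\kappa^{-1}$. Given $v_k,w_k\in X^*$, put $\Phi_k=\beta|\cdot|^s+v_1+\dots+v_k$, and let*
$$y_{k-1}=\operatorname*{argmin}_C\Phi_{k-1},\qquad z_k=\operatorname*{argmin}_C(\Phi_{k-1}+w_k).\tag{2.3}$$
*If $\|v_k-w_k\|\le L\|z_k-y_{k-1}\|^\nu$ for $1\le k\le n$, then*
$$\sum_{k=1}^n\langle v_k,z_k-y\rangle\le KLn^{1-(1+\nu)/s},\qquad y\in C.$$

*Proof.* The minimizers exist by reflexivity. By (2.1), if $z$ minimizes one of these functions, then its value at $y\in C$ exceeds the minimum by at least $\beta\kappa\|y-z\|^s$. Using this at $z_k$ and at $y_{k-1}$ gives
$$\Phi_k(y_k)\ge\Phi_{k-1}(y_{k-1})+\langle v_k,z_k\rangle-\langle v_k-w_k,z_k-y_k\rangle+\beta\kappa r_k^s,$$
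where $r_k=\max\{\|z_k-y_k\|,\|z_k-y_{k-1}\|\}$. Since $\Phi_0\ge0$ and $\Phi_n(y_n)\le\beta+\sum_k v_k(y)$, the required sum is at most
$$\beta+\sum_{k=1}^n\big(Lr_k^{1+\nu}-\beta\kappa r_k^s\big).$$
Each summand is nonpositive if $r_k\ge n^{-1/s}$, and is at most $Ln^{-(1+\nu)/s}$ otherwise. ∎

## 3. Main Results

A linear subspace $Y\subset X^*$ is *1-norming* if $\|x\|=\sup\{g(x):g\in Y\cap C^*\}$ for all $x$. Equivalently, $Y\cap C^*$ is weak\* dense in $C^*$.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $X$ be an infinite-dimensional Banach space and let $q=q(X)$. Then, for every $n\ge2$,*
$$\begin{aligned}
e_n(\mathcal E)&\ge c\,n^{-1/q},\\
e_n(\mathcal V_\nu)&\ge c\,n^{-(1+\nu)/q}(\log n)^{-4\nu},&&0<\nu\le1,\\
e_n(\mathcal M_\nu)&\ge c\,n^{-\nu-(1+\nu)/q}(\log n)^{-\nu},&&0\le\nu\le1.
\end{aligned}$$
*The first two bounds persist when the classes are restricted to variational inequalities for inverse-strongly monotone mappings with values in a prescribed 1-norming subspace $Y$.*

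*Proof.* Put $T=n+1$. In Steps 1 and 2, a *strategy* is a rule that responds to $T$ successive inputs, each response depending only on the inputs received so far.

**Step 1. Functionals that vanish on given subspaces.** Suppose that $q<\infty$. Fix $d\ge1$ and put $\theta_0=T^{-1/q}/8$. We prove the following assertion.

(S) *There are a finite set $Z\subset C$ and a strategy which responds to subspaces $E_1,\dots,E_T$ of dimension at most $d$ with functionals $g_k\in C^*$ vanishing on $E_k$, in such a way that some $p\in Z$ satisfies $\theta_0\le g_k(p)\le\frac32\theta_0$ for all $k$.*

Assume that (S) fails. We shall bound $\operatorname{fat}(\delta)$ and contradict Lemma 2.4.

Let $0<\delta\le1$, take a $\delta$-shattered tree of depth $N\ge1$, and let $\Omega$ be the set of the $2^N$ distinct points in (2.2). For nonempty $S\subset\Omega$, call $S'\subset S$ *$b$-large in $S$* if $|S'|\ge2^{-b}|S|$. Call $S$ *$(b,\rho)$-centered* if a single closed ball of radius $\rho$ meets the convex hull of every $b$-large subset of $S$. Put
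$$a=5^d\log_2\lceil8/(\theta_0\delta)\rceil,\qquad \lambda=6\theta_0<T^{-1/q}.$$
Split $[-1,1]$ into intervals of length at most $\theta_0\delta/4$. The pigeonhole principle gives:

(P) Given at most $5^d$ functionals in $C^*$, every nonempty $S\subset\Omega$ has an $a$-large subset on whose convex hull each of them oscillates by at most $\theta_0\delta/4$.

*Claim.* Let $b\ge0$, $b'=T(2a+b)$ and $\rho\ge\delta/2$. If $S$ is $(b',\rho)$-centered, then some $b'$-large subset of $S$ is $(b,\lambda\rho)$-centered.

Suppose otherwise; we construct a strategy as in (S). Let $z$ be the center of the ball for $S$. For each $b'$-large $S'\subset S$, choose $y(S')\in\operatorname{conv}S'$ within distance $\rho$ of $z$. Let $Z$ consist of the points $(y(S')-z)/\rho$.

We construct sets $S=S_0\supset S_1\supset\dots\supset S_T$, each $(2a+b)$-large in its predecessor. Given $E_k$, take a $\frac12$-net of its unit sphere and norming functionals for the points of the net. This gives at most $5^d$ functionals $u_i\in C^*$ with
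$$\|e\|\le2\max_iu_i(e),\qquad e\in E_k.$$
By (P), there is an $a$-large $U\subset S_{k-1}$ on whose convex hull every $u_i$ oscillates by at most $\theta_0\rho/2$. This set is $b'$-large in $S$, so it is not $(b,\lambda\rho)$-centered.

Some $b$-large $U'\subset U$ must satisfy
$$\operatorname{dist}(\operatorname{conv}U',z+E_k)>\theta_0\rho.\tag{3.1}$$
Indeed, otherwise we can choose, for each such $U'$, points $y'\in\operatorname{conv}U'$ and $e'\in z+E_k$ with $\|y'-e'\|\le\theta_0\rho$. Let $y,e$ be the pair chosen for $U$ itself. Then
$$\|e'-e\|\le2\max_iu_i(e'-e)\le2\big(\tfrac12\theta_0\rho+2\theta_0\rho\big)=5\theta_0\rho.$$
Hence $\|y'-e\|\le\lambda\rho$ for every $U'$, and $U$ would be $(b,\lambda\rho)$-centered.

By (3.1) and the Hahn–Banach theorem, some $g\in C^*$ vanishes on $E_k$ and satisfies $g(y-z)\ge\theta_0\rho$ on $U'$. By (P), it oscillates by at most $\theta_0\rho/2$ on an $a$-large set $S_k\subset U'$. Multiplying $g$ by a number in $(0,1]$, we obtain $g_k\in C^*$ with
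$$\theta_0\rho\le g_k(y-z)\le\tfrac32\theta_0\rho,\qquad y\in\operatorname{conv}S_k.$$
After $T$ rounds, $S_T$ is $b'$-large in $S$, and $p=(y(S_T)-z)/\rho$ has the property required in (S). This contradiction proves the claim.

Let $J$ be the least integer with $\lambda^J<\delta/2$. Define $b_J=\log_2(2N)$ and $b_{j-1}=T(2a+b_j)$. The set $\Omega_0=\Omega$ lies in $C$, so it is $(b_0,1)$-centered. The claim gives sets $\Omega_0\supset\dots\supset\Omega_J$ such that $\Omega_j$ is $(b_j,\lambda^j)$-centered and is $b_{j-1}$-large in $\Omega_{j-1}$.

We show that $|\Omega_J|=1$. Regard its points as leaves of the tree, and descend from the root, always choosing a child that carries at least as many of these leaves as its sibling. In $N$ steps we discard $|\Omega_J|-1$ leaves. If $|\Omega_J|\ge2$, then at some node both children carry at least $|\Omega_J|/(2N)$ leaves. These two sets are $b_J$-large, and by (2.2) their convex hulls are at distance at least $\delta$. They cannot both meet a ball of radius $\lambda^J<\delta/2$.

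Consequently,
$$N\le\sum_{j<J}b_j\le JT^J\big(2aJ+\log_2(2N)\big).$$
For fixed $T$ and $d$, both $a$ and $J$ are $O(\log(2/\delta))$. Moreover,
$$T^J\le T(2/\delta)^{r_0},\qquad r_0=\frac{\log T}{\log(1/\lambda)}<q.$$
Thus $N/\log_2(2N)=O(\delta^{-r_0}\log^3(2/\delta))$. It follows that $\operatorname{fat}(\delta)=O(\delta^{-r})$ for every $r\in(r_0,q)$, contrary to Lemma 2.4. This proves (S).

**Step 2. Functionals that are small at random points.** Now let $2\le q\le\infty$, put $\theta=T^{-1/q}/10$, and fix $\eta>0$. We construct a strategy which responds to the laws of strongly measurable random vectors $\xi_1,\dots,\xi_T$ in $C$ with functionals $g_k\in Y\cap C^*$ such that, for some $p\in C$,
$$\mathbb E|g_k(\xi_k)|\le\eta,\qquad -2\theta\le g_k(p)\le-\theta,\qquad 1\le k\le T.\tag{3.2}$$

It suffices to treat finitely valued $\xi_k$ and to find $g_k\in C^*$ with
$$\mathbb E|g_k(\xi_k)|\le\eta/3,\qquad \tfrac18T^{-1/q}\le g_k(p)\le\tfrac3{16}T^{-1/q},\tag{3.3}$$
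where $p$ belongs to a finite set $Z$ fixed in advance. Indeed, approximate each $\xi_k$ within $\eta/3$ in $L^1$ by a finitely valued random vector in $C$. Then approximate $-g_k$ by an element of $Y\cap C^*$, within $\min\{\eta/3,T^{-1/q}/80\}$, on $Z$ and on those finitely many values. This gives (3.2).

Suppose that $q<\infty$, and let $\xi^1,\dots,\xi^d$ be independent copies of $\xi_k$. Symmetrization and the contraction principle [11] give
$$\mathbb E\sup_{g\in C^*}\Big(\mathbb E|g(\xi_k)|-\frac1d\sum_{i=1}^d|g(\xi^i)|\Big)\le\frac2d\,\mathbb E\Big\|\sum_{i=1}^d\varepsilon_i\xi^i\Big\|.$$
By Lemma 2.1(a), the right side is at most $\eta/3$ for some $d$ depending only on $X$ and $\eta$. Hence some realization of the sample spans a subspace $E_k$ such that every $g\in C^*$ vanishing on $E_k$ satisfies $\mathbb E|g(\xi_k)|\le\eta/3$. Now (S) gives (3.3).

Suppose that $q=\infty$. Apply Lemma 2.2 with $N=3^{mT}$, where $m\ge9/\eta^2$, and put $Z=\{x_1,\dots,x_N\}$. For an interval $I$ of indices, let $h_I$ be the average of the $h_i$ over $I$. We maintain a triadic interval, initially $\{1,\dots,N\}$.

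In round $k$, the averages $h_I(\xi_k)$ over successive triadic subdivisions of the current interval form a martingale in the unit ball of $L^2$. Its increments are orthogonal. Therefore some interval $I$, fewer than $m$ levels below the current one, has consecutive thirds $I_1,I_2,I_3$ with
$$\frac13\sum_{i=1}^3\mathbb E|h_{I_i}(\xi_k)-h_I(\xi_k)|^2\le\frac1m.$$
Put $g_k=(h_{I_1}-h_{I_3})/4$. Then $\mathbb E|g_k(\xi_k)|\le m^{-1/2}$, and $g_k(x_j)=1/8$ for all $j\in I_2$. Continue with $I_2$ as the current interval. Any index in the last interval gives a point $p$ satisfying (3.3).

**Step 3. Two mappings on the simplex.** Put $\Lambda=3+2\log T$ and $\alpha=1/\Lambda$. Let $\Delta_k\subset\mathbb R^T$ be the set of probability vectors supported on $\{1,\dots,k\}$. We construct continuous mappings $R:\Delta_T\to[-1,1]^T$ such that
$$\langle R(\pi)-R(\pi'),\pi-\pi'\rangle\ge\sigma\|\pi-\pi'\|_1^2,\qquad \pi,\pi'\in\Delta_T,\tag{3.4}$$
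$$R_j(\pi)\ge R_k(\pi)+\frac1{T\Lambda^2},\qquad \pi\in\Delta_k,\ j>k.\tag{3.5}$$

*The first mapping is a gradient and has $\sigma=1/(12T\Lambda)$.* It is a variant of the smoothing in [8]. Set
$$R_j(\pi)=\frac{\pi_j^\alpha+2j}{3T}.$$
Then $0\le R_j\le1$, and (3.5) holds. Put $m_j=\max\{\pi_j,\pi'_j\}$, omitting the indices with $m_j=0$. We have
$$(\pi_j^\alpha-\pi_j'^\alpha)(\pi_j-\pi_j')\ge\alpha m_j^{\alpha-1}(\pi_j-\pi_j')^2,\qquad \sum_jm_j^{1-\alpha}\le2T^\alpha<4.$$
The Cauchy–Schwarz inequality gives (3.4).

*The second mapping has $\sigma=1/(6\Lambda^4)$.* It is suggested by Gossez's skew operator [6]. Put
$$P_j=\frac1T+\sum_{i>j}\pi_i\quad(0\le j\le T),\qquad \psi(t)=t\log(Tt),$$
and define
$$R_j(\pi)=\frac1{\Lambda^2}\Big(P_j\pi_j^\alpha-\Lambda\psi(P_j)+\frac{2j}T\Big).$$
Since $P_j\le2$ and $0\le\psi(P_j)\le\Lambda$, we have $|R_j|\le1$. If $\pi\in\Delta_k$, then $P_j=1/T$ and $\psi(P_j)=0$ for $j\ge k$. This gives (3.5).

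To prove (3.4), let $\pi$ have positive coordinates and let $\zeta\in\mathbb R^T$ satisfy $\sum_j\zeta_j=0$. Write
$$D_j=\sum_{i>j}\zeta_i,\qquad w_j=\frac{\pi_j}{P_{j-1}},$$
so that $D_0=D_T=0$. Differentiation gives
$$\Lambda^2\langle R'(\pi)\zeta,\zeta\rangle=\sum_j\pi_j^\alpha\Big(\alpha\frac{P_j}{\pi_j}\zeta_j^2+D_j\zeta_j\Big)-\Lambda\sum_j\psi'(P_j)D_j\zeta_j.\tag{3.6}$$
We have
$$-2D_j\zeta_j=D_j^2-D_{j-1}^2+\zeta_j^2,\qquad \psi'(P_j)\ge1,\qquad \psi'(P_{j-1})-\psi'(P_j)=\log\frac{P_{j-1}}{P_j}\ge w_j.$$
Summation by parts therefore yields
$$-\Lambda\sum_j\psi'(P_j)D_j\zeta_j\ge\frac\Lambda2\sum_j\big(w_jD_{j-1}^2+\zeta_j^2\big).\tag{3.7}$$
Next, $P_j/\pi_j=1/w_j-1$ and $D_j=D_{j-1}-\zeta_j$. By Young's inequality,
$$\alpha\frac{P_j}{\pi_j}\zeta_j^2+D_j\zeta_j\ge\frac{\alpha\zeta_j^2}{2w_j}-\frac\Lambda2w_jD_{j-1}^2-(1+\alpha)\zeta_j^2.\tag{3.8}$$
Since $\pi_j^\alpha\le1$ and $1+\alpha\le\Lambda/2$, the negative terms in (3.8) are absorbed by (3.7). Thus (3.6) and the Cauchy–Schwarz inequality give
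$$\Lambda^2\langle R'(\pi)\zeta,\zeta\rangle\ge\frac\alpha2\sum_j\frac{\pi_j^\alpha\zeta_j^2}{w_j}\ge\frac{\alpha\|\zeta\|_1^2}{2\sum_jw_j\pi_j^{-\alpha}}.$$
If $\pi_j\ge T^{-2}$, then $w_j\pi_j^{-\alpha}\le ew_j$. Otherwise, $w_j\pi_j^{-\alpha}\le T\pi_j^{1-\alpha}\le e/T$. Also $\sum_jw_j\le\log(P_0/P_T)=\log(T+1)$. Hence $\sum_jw_j\pi_j^{-\alpha}\le e\Lambda$, and
$$\langle R'(\pi)\zeta,\zeta\rangle\ge\frac{\|\zeta\|_1^2}{6\Lambda^4}.$$
Integration along segments, followed by continuity at the boundary, proves (3.4).

**Step 4. The hard problems.** Take either mapping $R$, and put
$$\gamma=\frac\theta{12},\qquad \tau=\frac\gamma{3T\Lambda^2}.$$
Given $g_1,\dots,g_k\in Y\cap C^*$ and $x\in X$, let $\pi^k(x)$ be the point $\pi\in\Delta_k$ satisfying
$$\sum_{j\le k}\big(\gamma R_j(\pi)-g_j(x)\big)(\pi_j'-\pi_j)\ge0,\qquad \pi'\in\Delta_k.\tag{3.9}$$
It exists by Brouwer's theorem and is unique by (3.4). Define
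$$A_kx=\sum_{j\le k}\pi_j^k(x)g_j\in Y\cap C^*.$$
Adding the inequalities (3.9) for $x$ and $y$, we obtain
$$\langle A_kx-A_ky,x-y\rangle\ge\gamma\sigma\|\pi^k(x)-\pi^k(y)\|_1^2\ge\gamma\sigma\|A_kx-A_ky\|^2.$$
So $A_k$ is inverse-strongly monotone, and
$$\|A_kx-A_ky\|\le\min\Big\{2,\frac{\|x-y\|}{\gamma\sigma}\Big\}\le2(\gamma\sigma)^{-\nu}\|x-y\|^\nu.$$

For the first choice of $R$, write $R=\nabla\Psi$ with $\Psi$ convex, and put
$$f_k(x)=\max_{\pi\in\Delta_k}\Big(\sum_{j\le k}\pi_jg_j(x)-\gamma\Psi(\pi)\Big).$$
The maximizer is $\pi^k(x)$. Thus $A_k$ is a continuous selection of $\partial f_k$, and so $f_k'=A_k$.

We define the problem $\mathcal I_k$ as follows, according to the class under consideration:

- in $\mathcal E$, take $G(x,y)=\frac12\langle A_kx,y-x\rangle$, with either choice of $R$;
- in $\mathcal V_\nu$, take $\frac12(\gamma\sigma)^\nu A_k$, with the second choice;
- in $\mathcal M_\nu$, take $\frac12(\gamma\sigma)^\nu f_k$, with the first choice.

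These problems have two properties.

(i) *If $k\le l$ and $|g_j(x)|\le\tau$ for $k\le j\le l$, then $\mathcal I_k$ and $\mathcal I_l$ give the same answer at $x$.*

Let $\|x'-x\|\le\tau/2$ and $\pi=\pi^k(x')$. Condition (3.9) says that $\pi$ is supported on the indices minimizing $c_j=\gamma R_j(\pi)-g_j(x')$ over $j\le k$. For $k<j\le l$, (3.5) gives
$$c_j-c_k\ge\frac{\gamma}{T\Lambda^2}-3\tau=0.$$
Hence $\pi^l(x')=\pi$. So $A_l=A_k$ near $x$, and likewise $f_l=f_k$ near $x$ for the first choice of $R$.

(ii) *Suppose that $p\in C$ satisfies $-2\theta\le g_j(p)\le-\theta$ for all $j\le T$. If $x\in C$ and $|g_T(x)|\le\tau$, then $\langle A_Ty,x-y\rangle\ge\gamma$ for some $y\in C$.*

Take $y=\frac34x+\frac14p$. Testing (3.9) with the last vertex of $\Delta_T$ gives
$$\langle A_Ty,y\rangle\ge g_T(y)-2\gamma\ge-\tfrac12\theta-3\gamma=-\tfrac34\theta.$$
Since $\langle A_Ty,p\rangle\le-\theta$, it follows that
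$$\langle A_Ty,x-y\rangle=\tfrac13\langle A_Ty,y-p\rangle\ge\gamma.$$
For the first choice of $R$, convexity then also gives $f_T(x)-\inf_Cf_T\ge\gamma$.

**Step 5. Running the method.** Fix an $n$-round method of width $W$. Regard its output, repeated $W$ times, as the batch of round $T$. We use the strategy of Step 2 with $\eta=\tau/(2T^2W)$.

Let $Q_1$ be the first random batch of queries. Once $g_1,\dots,g_{k-1}$ have been chosen, let $Q_k$ be the batch of round $k$ when the method is run on $\mathcal I_{k-1}$. All runs use the same random seed. Let $\xi_k$ be chosen uniformly among the $kW$ points of $Q_1,\dots,Q_k$, and let $g_k$ be the response of the strategy to its law. The functionals $g_k$, and hence the problems $\mathcal I_k$, are not random.

By (3.2) and Markov's inequality, with probability at least $1-T^2W\eta/\tau=1/2$ we have
$$|g_j(x)|\le\tau\quad\text{for all }x\in Q_k\text{ and all }k\le j\le T.\tag{3.10}$$
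On this event, the run on $\mathcal I_l$ begins with $Q_1,\dots,Q_k$ whenever $l\ge\max\{1,k-1\}$. This is clear for $k=1$. Suppose that it holds for $k$, and let $l\ge k$. By (i), the answers of $\mathcal I_l$ on $Q_i$ are those of $\mathcal I_i$, for each $i\le k$. They do not depend on $l$, so the next batch is the same as for $l=k$, namely $Q_{k+1}$.

Thus, on the event (3.10), the output $x$ on $\mathcal I_T$ satisfies $|g_T(x)|\le\tau$. By (ii), the expected error on $\mathcal I_T$ is at least
$$\tfrac14\gamma(\gamma\sigma)^\nu,\qquad \gamma=\frac{T^{-1/q}}{120},\tag{3.11}$$
where $\nu=0$ for the class $\mathcal E$. Substituting the two values of $\sigma$ completes the proof. ∎

We next record matching upper bounds. Parts (a) and (b) adapt known methods [1, 13, 14, 16], and the proof of (b) uses Cutkosky's averaging argument [4]. Part (c) uses normalized subgradients, as in [15].

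**Theorem 3.2.** *Assume (2.1), and let $K=1+\kappa^{-1}$. There are deterministic methods of width one with the following guarantees.*

(a) *On $\mathcal V_\nu$, the error after $2n$ rounds is at most $Kn^{-(1+\nu)/s}$.*

(b) *On $\mathcal M_\nu$, the error after $2n$ rounds is at most $4Kn^{-\nu-(1+\nu)/s}$.*

(c) *For every $G$ satisfying (A1)–(A4), bounded or not, the gap after $n$ rounds is $O(n^{-1/s})$. The implied constant may depend on $G$, but it is uniform on $\mathcal E$.*

*Proof.* (a) Use (2.3) with the extragradient choice
$$w_k=Ay_{k-1},\qquad v_k=Az_k,\qquad L=1,$$
and output $\bar z=\frac1n\sum_kz_k$. Monotonicity gives $\langle Ay,\bar z-y\rangle\le\frac1n\sum_k\langle v_k,z_k-y\rangle$. Apply Lemma 2.5.

(b) Put $x_0=0$ and
$$\tilde x_k=\frac{(k-1)x_{k-1}+2y_{k-1}}{k+1},\qquad x_k=\frac{(k-1)x_{k-1}+2z_k}{k+1}.$$
Take $w_k=kf'(\tilde x_k)$ and $v_k=kf'(x_k)$, using subgradients when $\nu=0$. Lemma 2.5 applies with $L=2n^{1-\nu}$. Since $k(z_k-x_k)=\frac{k(k-1)}2(x_k-x_{k-1})$, convexity gives
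$$\langle v_k,z_k-y\rangle\ge k\big(f(x_k)-f(y)\big)+\frac{k(k-1)}2\big(f(x_k)-f(x_{k-1})\big).$$
Summing, we obtain
$$\frac{n(n+1)}2\big(f(x_n)-f(y)\big)\le\sum_{k=1}^nk\langle f'(x_k),z_k-y\rangle.\tag{3.12}$$
The bound for the output $x_n$ follows.

(c) For each $w\in C$, we have $\operatorname{gap}(w)\le-\inf_CG(w,\cdot)<\infty$, because $G(w,\cdot)$ has a continuous affine minorant. The gap is convex and lower semicontinuous, hence continuous at $0$. So there are $\rho\in(0,1]$ and $M>0$ such that
$$G(x,w)\le M,\qquad x\in C,\ \|w\|\le\rho.\tag{3.13}$$
On $\mathcal E$ we may take $\rho=M=1$.

Use (2.3) with $w_k=0$, $L=1$ and $\nu=0$. The point $x_k=(1-1/n)z_k$ is interior to $C$, so $G(x_k,\cdot)$ has a subgradient $u_k$ there. Put
$$\lambda_k=\frac1{\max\{1,\|u_k\|\}},\qquad v_k=\lambda_ku_k,\qquad \Gamma=\sum_{k=1}^n\lambda_k,$$
and output $\bar x=\Gamma^{-1}\sum_k\lambda_kx_k$. By Lemma 2.5,
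$$\sum_k\langle v_k,x_k-y\rangle\le r_n:=(K+1)n^{1-1/s},\qquad y\in C.\tag{3.14}$$
Since $G(y,x_k)\le-G(x_k,y)\le\langle u_k,x_k-y\rangle$, convexity gives $\operatorname{gap}(\bar x)\le r_n/\Gamma$.

By (3.13), $\rho\|u_k\|\le M+\langle u_k,x_k\rangle$. Multiply by $\lambda_k$ and sum, using $\lambda_k\|u_k\|\ge1-\lambda_k$ and (3.14) with $y=0$. This yields $(\rho+M)\Gamma\ge\rho n-r_n$. As soon as $r_n\le\rho n/2$, we conclude that
$$\operatorname{gap}(\bar x)\le2(1+M/\rho)(K+1)n^{-1/s}.\qquad∎$$

Together, the two theorems determine the exponents.

**Corollary 3.3.** *For every infinite-dimensional Banach space $X$, with $q=q(X)$,*
$$e_n(\mathcal E)=n^{-1/q+o(1)},\qquad e_n(\mathcal V_\nu)=n^{-(1+\nu)/q+o(1)},\qquad e_n(\mathcal M_\nu)=n^{-\nu-(1+\nu)/q+o(1)}.$$
*These exponents are unchanged if only deterministic methods of width one are allowed. The second is also unchanged if only inverse-strongly monotone mappings are allowed.*

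*Proof.* The lower bounds are those of Theorem 3.1. If $q<\infty$, apply Theorem 3.2 with $s$ arbitrarily close to $q$.

Let $q=\infty$. Errors on $\mathcal E$ and $\mathcal M_0$ are at most $2$. On $\mathcal V_\nu$, a point that minimizes $\langle A0,\cdot\rangle$ over $C$ to within $1$ has gap at most $3$. On $\mathcal M_\nu$ with $\nu>0$, use the Frank–Wolfe method: let $z_k$ minimize $\langle f'(x_{k-1}),\cdot\rangle$ over $C$ to within $1/k$, and define $x_k$ as in part (b) above. Then $\langle f'(x_k),z_k-y\rangle\le9k^{-\nu}$ for $y\in C$, and (3.12) bounds the error by $18n^{-\nu}$. ∎

If (2.1) holds with $s=q$, the upper and lower bounds differ only by a constant factor for $\mathcal E$ and $\mathcal M_0$, and by logarithmic factors for the other classes. We do not claim that these logarithmic factors are sharp.

If $q=\infty$ and $\nu=0$, the bound (3.11) equals $1/480$ for every $n$. With Lemma 2.1(a) and Theorem 3.2, this gives the following characterization.

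**Corollary 3.4.** *For an infinite-dimensional Banach space $X$, the following are equivalent:*

(1) *$X$ is superreflexive;*

(2) *$e_n(\mathcal E)<1/480$ for some $n$;*

(3) *$e_n(\mathcal M_0)<1/480$ for some $n$;*

(4) *both sequences are $O(n^{-a})$ for some $a>0$.*

Finally, we return to the Hilbert space setting of [7].

**Corollary 3.5.** *Let $C=-C$ be a bounded closed convex subset of a Hilbert space $H$. Let $X_C$ be its linear span, normed by the gauge of $C$, and assume that $X_C$ is infinite-dimensional. Consider the generalized mixed equilibrium problems on $C$ whose bifunction satisfies $|G|\le1$. The least worst-case expected gap of an $n$-round method on this class is $n^{-1/q(X_C)+o(1)}$. For every $n\ge2$ it is at least $(n+1)^{-1/q(X_C)}/480$.*

*Proof.* The space $X_C$ is a Banach space with closed unit ball $C$, and it embeds continuously in $H$. Hence these problems belong to $\mathcal E$, which gives the upper bound. By the separation theorem, the functionals induced by $H$ form a 1-norming subspace $Y$ of $X_C^*$. For this choice of $Y$, the mappings $A_k$ in Step 4 are continuous monotone mappings from $C$ into $H$. So the hard problems belong to the stated class, and (3.11) gives the lower bound. ∎

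For example, on $C=\{u\in L^2[0,1]:\|u\|_{L^r}\le1\}$ with $2\le r<\infty$, the optimal gap has exact order $n^{-1/r}$. On the box $\{u\in L^2[0,1]:|u|\le1\}$, no finite number of rounds guarantees an expected gap below $1/480$.

## References

[1] A. d'Aspremont, C. Guzmán, M. Jaggi, Optimal affine-invariant smooth minimization algorithms, SIAM J. Optim. 28 (2018) 2384–2405.

[2] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[3] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687 (2026).

[4] A. Cutkosky, Anytime online-to-batch, optimism and acceleration, in: Proc. 36th International Conference on Machine Learning, 2019.

[5] J. Diakonikolas, C. Guzmán, Lower bounds for parallel and randomized convex optimization, J. Mach. Learn. Res. 21 (2020).

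[6] J.-P. Gossez, On the range of a coercive maximal monotone operator in a nonreflexive Banach space, Proc. Amer. Math. Soc. 35 (1972) 88–92.

[7] B. Guo, L. Sun, Extragradient algorithms for variational inequality, fixed point and generalized mixed equilibrium problems, Filomat 29 (2015) 1021–1030.

[8] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1–14.

[9] R.C. James, Some self-dual properties of normed linear spaces, in: Symposium on Infinite Dimensional Topology, Ann. of Math. Studies 69, Princeton Univ. Press, 1972, 159–175.

[10] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976) 747–756.

[11] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[12] B. Maurey, G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Math. 58 (1976) 45–90.

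[13] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229–251.

[14] A. Nemirovski, Yu. Nesterov, Optimal methods of smooth convex minimization, USSR Comput. Math. Math. Phys. 25 (1985) 21–30.

[15] A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[16] Yu. Nesterov, Dual extrapolation and its applications to solving variational inequalities and related problems, Math. Program. 109 (2007) 319–344.

[17] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021) 1–35.

[18] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975) 326–350.

[19] G. Pisier, Q. Xu, Random series in the real interpolation spaces between the spaces $v_p$, in: Lecture Notes in Math. 1267, Springer, Berlin, 1987, 185–209.

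[20] A. Rakhlin, K. Sridharan, A. Tewari, Sequential complexities and uniform martingale laws of large numbers, Probab. Theory Related Fields 161 (2015) 111–153.

[21] N. Srebro, K. Sridharan, A. Tewari, On the universality of online mirror descent, in: Advances in Neural Information Processing Systems 24, 2011.

[22] K. Sridharan, Learning from an Optimization Viewpoint, Ph.D. thesis, Toyota Technological Institute at Chicago, 2012.
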